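# Ordinary Markov Mimics of Controlled Diffusions on the Torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Brownian motion on a flat torus with a bounded controlled drift and a compact control space, and ask whether a Markov mimic can do without relaxed controls. On the circle, an ordinary Markov control exactly reproduces the marginals of any relaxed solution on any closed Lebesgue null set of times, together with finitely many expected running costs. In higher dimensions the same holds for the marginals, provided the set of available drifts contains the boundary of its convex hull. Examples with Borel coefficients show that none of the null set condition, the condition on the drifts and the compactness of the state space can be omitted. The main tool is an observability inequality from arbitrary space-time sets of positive measure, for the backward equation with a bounded measurable drift.

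*Keywords: marginals; relaxed controls; bang-bang principle; observability.*

## 1. Introduction

Take one step $X_1=X_0+U+\xi$ of a controlled walk on the circle $\mathbb T=\mathbb R/\mathbb Z$. Let $X_0$ be uniform on $[0,\frac14]$, let $U=\pm\frac14$ be decided by a fair coin, and let $\xi$ be Gaussian, all independent. Can the coin be replaced by a function of $X_0$? It can if only finitely many expectations are to be preserved, by the theorem of Dvoretzky, Wald and Wolfowitz [10]. It cannot if the law of $X_1$ is to be preserved. That law determines the law of $X_0+U$, whose density takes the value $2$, whereas a rule $U=v(X_0)$ gives a density with values in $\{0,4\}$.

This article concerns the same question in continuous time. Borkar [6] and Gyöngy [14] showed that the one dimensional marginals of a nondegenerate controlled diffusion can be reproduced with coefficients depending only on the current time and state. Athreya, Borkar and Gadhiwala [4] study such *Markov mimics* for general controlled martingale problems, and also consider marginals prescribed on a given set of times. The control of the mimic is a conditional law, so it is relaxed even when the original control is not. We ask: *on which sets of times can the marginals be mimicked by a control that is both Markov and ordinary, that is, not relaxed?*

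When the set of available drifts is convex, measurable selection settles the matter. Without convexity, the chattering lemma gives approximate mimics (see [2]). For atomless decision processes in discrete time, finitely many criteria can be matched exactly; see Feinberg and Piunovskiy [13] and, more recently, [9]. A whole law is an infinite dimensional constraint, for which Lyapunov's convexity theorem fails, as the walk above shows.

We work on $\mathbb T^d$ with unit diffusion matrix and a bounded drift, and prove the following.

- Suppose that the set of available drifts contains the boundary of its convex hull, which is automatic for $d=1$. Then ordinary Markov mimics exist on every closed null set of times (Theorem 2.6).
- For arbitrary compact drift sets, the terminal law can be mimicked if the averaged drift is interior to the convex hull on sets of positive measure arbitrarily near the terminal time (Theorem 2.5).
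- For $d=1$, finitely many running costs can be matched as well (Theorem 2.7).

Section 2.1 gives counterexamples for time sets of positive measure, for $\mathbb R^d$, and for two-point control spaces on $\mathbb T^d$ with $d\ge2$.

The proofs correct the error of chattering by small changes of drift on the set where the control has room to move. Both that set and the drift are merely measurable, so we need an observability inequality in this generality (Theorem 3.6). The closest results we know treat measurable sets for the heat equation [1], for analytic coefficients [12] and for time independent coefficients [7]. For bounded time dependent coefficients, [20] treats the product of a measurable time set and an open spatial set.

Our proof uses Poon's frequency function [21], doubling at a fixed time in the spirit of [11], the subdivision of cubes used by Logunov and Malinnikova for elliptic equations [17], and the iteration in time of Phung and Wang [20]. The link between controllability from measurable sets and bang-bang properties is familiar from time optimal control [19].

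Section 2 contains the mimicking theorems and the examples. Section 3 proves the observability inequality without using those theorems.

## 2. Ordinary Markov mimics

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $T>0$ and $\nu\in\mathcal P(\mathbb T^d)$. For a control space $\mathbb U$ and $b:[0,T]\times\mathbb T^d\times\mathbb U\to\mathbb R^d$, put
$$\mathcal A_tf(x,u)=\tfrac12\Delta f(x)+b(t,x,u)\cdot\nabla f(x),\qquad K(t,x)=\operatorname{conv}b(t,x,\mathbb U).$$

**Definition 2.1.** A *relaxed solution* is a progressively measurable $\mathbb T^d\times\mathcal P(\mathbb U)$-valued process $(X,U)$ such that $X$ is continuous, $X_0\sim\nu$, and
$$f(X_t)-\int_0^t\!\int_{\mathbb U}\mathcal A_sf(X_s,u)\,U_s(du)\,ds$$
is a martingale for all smooth $f$. An *ordinary Markov control* is a Borel map $v:[0,T]\times\mathbb T^d\to\mathbb U$. The solution of
$$dX'_t=b(t,X'_t,v(t,X'_t))\,dt+dW_t,\qquad X'_0\sim\nu,$$
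is an *ordinary Markov mimic of $X$ on* $\mathcal T\subset[0,T]$ if $X'_t$ and $X_t$ have the same law for every $t\in\mathcal T$.

**Assumptions:**

**(A1)** $\mathbb U$ is a compact metric space, $b$ is Borel and continuous in $u$, and $|b|\le M$, where $M\ge1$.

**(A2)** For all $(t,x)$, the boundary of $K(t,x)$ in $\mathbb R^d$ is contained in $b(t,x,\mathbb U)$.

**Remark 2.2.**

- For $d=1$, (A2) follows from (A1). In any dimension it holds if $b(t,x,\mathbb U)$ is convex, or if $K(t,x)$ is a strictly convex body. An example is $b=u$ with $u$ in the unit sphere.
- Given a relaxed solution, let $\mu_t$ be the law of $X_t$, and set $\bar v(t,x)=\mathbb E[U_t\mid X_t=x]$. We call $\beta=\int b\,d\bar v\in K$ the *averaged drift*. The diffusion with drift $\beta$ and initial law $\nu$ has marginals $\mu_t$. This is the relaxed Markov mimic of [6].

We use three standard facts about a Borel drift $\beta$ on $[s,s']\times\mathbb T^d$ with $|\beta|\le M$. The norm of a measure is its total variation.

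**(F1)** The equation $dX=\beta\,dt+dW$ has a unique strong solution, which is strong Markov [23]. Its marginals form the only weakly continuous probability solution of the forward equation with the given initial law (by [22, Theorem 2.5]). Its transition densities over times at least $\tau>0$ have a positive lower bound [3].

**(F2)** For smooth $\psi$, the problem
$$\partial_t\phi+\tfrac12\Delta\phi+\beta\cdot\nabla\phi=0,\qquad\phi(s',\cdot)=\psi,\tag{2.1}$$
has a unique solution lying in $W^{1,2}_p$ for all $p<\infty$, with bounds that depend on $\beta$ only through $M$. Itô's formula applies to it. If $|\psi|\le1$, then $|\nabla\phi(t,\cdot)|\le C(s'-t)^{-1/2}$, and $\nabla\phi$ is Hölder continuous away from $t=s'$, uniformly in $\beta$ and $\psi$. See [15, Chapter 2] and [16, Chapter IV].

**(F3)** For a signed measure $\chi$ and a bounded vector field $h$, the problem
$$\partial_t\eta=\tfrac12\Delta\eta-\operatorname{div}(\beta\eta+h),\qquad\eta_s=\chi,\tag{2.2}$$
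is solved by $\eta^\chi+\eta^h$. Here $\eta^\chi$ is the image of $\chi$ under the transition kernel, and $\eta^h$ is the mild solution with zero initial value. Duhamel's formula gives $\|\eta^h\|_\infty\le C\|h\|_\infty$. For $\phi$ as in (2.1),
$$\int\psi\,d\eta_{s'}=\int\phi(s,\cdot)\,d\chi+\iint h\cdot\nabla\phi\,dx\,dt.\tag{2.3}$$

The first lemma is a version of the chattering lemma. The second provides the exact correction.

**Lemma 2.3.** *Assume (A1) and fix the law at time $s$.*

*(a) If $|\beta_n|\le M$ and $\beta_n\to\beta$ weak$^*$ in $L^\infty$, the corresponding laws at time $s'$ converge in total variation.*

*(b) Every Borel $\beta\in K$ is a weak$^*$ limit of drifts of ordinary Markov controls.*

*Proof.* (a) Let $\rho$ be the marginal density for $\beta$. Let $\phi_n$ solve (2.1) for $\beta_n$, with $|\psi|\le1$. By Itô's formula, the two expectations of $\psi$ differ by
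$$\iint(\beta_n-\beta)\cdot\nabla\phi_n\,\rho\,dx\,dt.$$
The times $t>s'-\tau$ contribute $O(\sqrt\tau)$. On $t\le s'-\tau$, the functions $\rho\nabla\phi_n$ lie in a compact subset of $L^1$ independent of $n$ and $\psi$, by (F2). Hence that contribution tends to zero uniformly in $\psi$.

(b) Partition space-time into cells of diameter at most $1/n$. Aumann's theorem [5] says that a bounded measurable compact-valued map and its convex hull have the same set of integrals over an atomless finite measure space. With measurable selection, it gives $v_n$ such that $b(\cdot,v_n)$ and $\beta$ have equal integrals over every cell. ∎

**Lemma 2.4.** *Let $|\beta|\le M$, and let $A\subset(s,s')\times\mathbb T^d$ have positive measure.*

*(a) There is $C$ such that, for every $\chi$ of total mass zero, some $h$ vanishing off $A$ with $\|h\|_\infty\le C\|\chi\|$ gives $\eta_{s'}=0$ in (2.2).*

*(b) Suppose that $\beta$ carries $\mu_s$ to $\mu_{s'}$. For every $\epsilon>0$ there is $\delta>0$ such that every law $\nu'$ with $\|\nu'-\mu_s\|\le\delta$ is carried exactly to $\mu_{s'}$ by a drift $\beta'$ satisfying $|\beta'-\beta|\le\epsilon1_A$.*

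*Proof.* (a) By Theorem 3.6 below, every solution of (2.1) satisfies
$$\Big|\int\phi(s,\cdot)\,d\chi\Big|\le\|\chi\|\operatorname{osc}\phi(s,\cdot)\le C\|\chi\|\iint_A|\nabla\phi|.$$
Thus $\nabla\phi|_A\mapsto-\int\phi(s,\cdot)\,d\chi$ is a well defined bounded functional on a subspace of $L^1(A;\mathbb R^d)$. By the Hahn–Banach theorem it is represented by some $h$ with the stated bound. Now use (2.3).

(b) Shrink $A$ so that it lies in $\{t\ge s+\tau\}$ for some $\tau>0$. Take $h$ from (a) with $\chi=\nu'-\mu_s$, and put $\rho'=\eta^{\nu'}+\eta^h$. By linearity, $\rho'_{s'}=\mu_{s'}$.

Before time $s+\tau$ we have $\eta^h=0$. Afterwards, $\eta^{\nu'}\ge c>0$ and $|\eta^h|\le C\delta$. So for small $\delta$, $\rho'$ is a curve of probability measures and $|h|/\rho'\le\epsilon$ on $A$. It solves the forward equation with drift $\beta'=\beta+h/\rho'$, and (F1) identifies it with the marginals for that drift. ∎

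**Theorem 2.5.** *Assume (A1). Let $(X,U)$ be a relaxed solution with averaged drift $\beta$, and set*
$$G=\{(t,x):\beta(t,x)\in\operatorname{int}K(t,x)\}.$$
*If $G\cap\{t>s\}$ has positive measure for every $s<T$, then $X$ has an ordinary Markov mimic on $\{T\}$.*

*Proof.* Choose $0=s_0<s_1<\cdots\uparrow T$ such that $G$ has positive measure in every strip $(s_k,s_{k+1})\times\mathbb T^d$. In each strip choose a set $A_k$ of positive measure and $\epsilon_k>0$ such that, on $A_k$, the closed ball of radius $\epsilon_k$ about $\beta$ lies in $K$. Let $\delta_k\le2^{-k}$ be given by Lemma 2.4(b).

Suppose that an ordinary Markov control has been defined up to time $s_k$, and that the resulting law $\nu_k$ at $s_k$ satisfies $\|\nu_k-\mu_{s_k}\|\le\delta_k$. This holds trivially for $k=0$. By Lemma 2.4(b), a drift with values in $K$ carries $\nu_k$ exactly to $\mu_{s_{k+1}}$. By Lemma 2.3, an ordinary Markov control on $[s_k,s_{k+1})$ carries $\nu_k$ to within $\delta_{k+1}$ of $\mu_{s_{k+1}}$.

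This defines the control on $[0,T)$. By continuity of paths, its terminal law is the weak limit of the $\nu_k$, which is $\mu_T$. ∎

Under (A2), no hypothesis on the solution is needed. This is our main result.

**Theorem 2.6.** *Assume (A1) and (A2), and let $\mathcal T\subset[0,T]$ be closed and Lebesgue null. Then every relaxed solution has an ordinary Markov mimic on $\mathcal T$.*

*Proof.* We may assume $0,T\in\mathcal T$. Let $(s,s')$ be a component of the complement of $\mathcal T$. Let $t^*$ be the smallest time in $[s,s']$ for which $G\cap\{t^*<t<s'\}$ is null.

If $t^*>s$, Theorem 2.5 on $[s,t^*]$ gives an ordinary Markov control carrying $\mu_s$ to $\mu_{t^*}$. On $(t^*,s')$ we have $\beta\in\partial K\subset b(t,x,\mathbb U)$ almost everywhere. By measurable selection, $\beta$ is there the drift of an ordinary Markov control. Together these controls carry $\mu_s$ to $\mu_{s'}$.

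Doing this on every component defines $v$ off $\mathcal T$; let $v$ be constant on $\mathcal T$. Let $\beta_n$ equal $b(\cdot,v)$ on the first $n$ components and $\beta$ elsewhere. By the Markov property, the diffusion with drift $\beta_n$ has law $\mu_t$ at every $t\in\mathcal T$.

The drifts $\beta_n$ and $b(\cdot,v)$ differ only on a set of times whose measure tends to zero. By Girsanov's theorem and Pinsker's inequality, the path laws converge in total variation. ∎

On the circle the costs can be preserved too.

**Theorem 2.7.** *Let $d=1$, assume (A1), and let $\mathcal T$ be closed and null. Let $c:[0,T]\times\mathbb T\times\mathbb U\to\mathbb R^m$ be bounded, Borel and continuous in $u$. Then every relaxed solution has an ordinary Markov mimic on $\mathcal T$ such that*
$$\mathbb E\int_0^Tc(t,X'_t,v(t,X'_t))\,dt=\mathbb E\int_0^T\!\!\int c(t,X_t,u)\,U_t(du)\,dt.$$

*Proof.* To a relaxed Markov control $\bar v$ with marginal density $\rho$, associate the measure $\pi=\rho\,dt\,dx\,\bar v(t,x)(du)$. Let $\mathcal F$ consist of those $\pi$ that have the required marginals on $\mathcal T$ and the required value of $\int c\,d\pi$. It is nonempty by Remark 2.2, and convex by (F1).

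Relaxed Markov controls form a compact metrizable space of Young measures. Along a convergent sequence the drifts converge weak$^*$, so the marginals converge in total variation by Lemma 2.3(a). Hence $\mathcal F$ is compact and has an extreme point $\pi$. It suffices to show that its control $\bar v$ is a Dirac measure almost everywhere.

Suppose not. Then some $g_0\in C(\mathbb U)$ has positive variance under $\bar v(t,x)$ on a set $A$ of positive measure. Put
$$g=g_0-\int g_0\,d\bar v,\qquad \hat b=\int gb\,d\bar v.$$
After shrinking $A$, we may assume that $A\subset(s,s')\times\mathbb T$, with $[s,s']$ disjoint from $\mathcal T\cup\{0\}$. We may also assume that on $A$ the function $\hat b$ either vanishes or is bounded away from zero in absolute value.

For $k\in L^\infty(A)$, let $\eta$ solve (2.2) with the drift of $\bar v$, $\chi=0$ and $h=k\hat b$. The space of $k$ for which $\eta_{s'}=0$ is infinite dimensional. This is clear if $\hat b=0$. Otherwise, cut $A$ at a fixed time into two parts of positive measure. Choose $k$ freely on the earlier part, and use Lemma 2.4(a) to choose it on the later part.

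For such $k$, extend $\eta$ by zero outside $[s,s']$ and put
$$\vartheta=(\eta+kg)\,dt\,dx\,\bar v(t,x)(du).$$
Some $k\ne0$ satisfies the $m$ linear conditions $\int c\,d\vartheta=0$. Then $\vartheta\neq0$, since $g$ has positive variance on $A$.

As $\rho$ is bounded below on $[s,s']$, the measures $\pi\pm\epsilon\vartheta$ are nonnegative for small $\epsilon$. By (2.2), their state marginals $\rho\pm\epsilon\eta$ solve the corresponding forward equations. Both measures therefore belong to $\mathcal F$, contradicting extremality. ∎

**Remark 2.8.**

- The compactness in this proof also shows that a scalar cost attains its minimum under any feasible marginal constraints on $\mathcal T$. In the setting of Theorem 2.7, the minimum is thus attained by an ordinary Markov control, with no convexity assumption on drift or cost. For control under a constraint on the terminal law, see [8].
- By (F1), all the mimics above are strong Markov and are adapted to the initial state and the driving Brownian motion.

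### 2.1. Examples

The first example shows that the class of time sets in Theorem 2.6 cannot be enlarged.

**Example 1.** Let $d=1$, $\mathbb U=\{-1,1\}$, $b=u$ and $\nu=\delta_0$. The even mixture of the two controls gives Brownian motion $X$, with density $\rho_t$. We claim that $X$ has an ordinary Markov mimic on $\mathcal T$ if and only if $\overline{\mathcal T}$ is null.

Sufficiency is Theorem 2.6. Conversely, let $X'$ be a mimic and $f$ a trigonometric monomial. The Lipschitz function $t\mapsto\mathbb Ef(X'_t)-\mathbb Ef(X_t)$ vanishes on $\overline{\mathcal T}$. At almost every $t\in\overline{\mathcal T}$ its derivative is therefore zero, and also equals $\int vf'\rho_t\,dx$. So $v(t,\cdot)\rho_t$ is constant for almost every such $t$. Since $|v|=1$ and $\rho_t$ is never constant, $\overline{\mathcal T}$ is null.

In the remaining examples, $F\subset(0,T)$ is compact, nowhere dense and of positive measure. Their drifts are discontinuous in time. We next show that compactness of the state space matters.

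**Example 2.** On $\mathbb R^d$, let $\mathbb U$ be the unit sphere and $b=u\,1_F(t)1_{F^d}(x)$. Both assumptions hold, and the uniform relaxed control gives Brownian motion. It has no ordinary Markov mimic on $\{T\}$.

Suppose that $v$ gives one, with density $\rho$. Put $w=v\rho1_{F\times F^d}$ and $\hat w(t,\xi)=\int e^{i\xi\cdot x}w\,dx$. Itô's formula gives
$$\int_0^Te^{t\,\xi\cdot\xi/2}\,\xi\cdot\hat w(t,\xi)\,dt=0$$
for real $\xi$, and hence for all $\xi\in\mathbb C^d$. For $r\in(0,T)$ at distance $\delta>0$ from $F$, let
$$J(\xi)=\int_0^re^{(t-r)\xi\cdot\xi/2}\,\xi\cdot\hat w\,dt=-\int_r^Te^{(t-r)\xi\cdot\xi/2}\,\xi\cdot\hat w\,dt.$$
Use the first expression when $\operatorname{Re}(\xi\cdot\xi)\ge0$ and the second otherwise. This gives
$$|J(\xi)|\le C|\xi|\exp\big(C|\operatorname{Im}\xi|-\tfrac\delta2|\operatorname{Re}(\xi\cdot\xi)|\big).$$
The inverse Fourier transform of $J$ has compact support by the Paley–Wiener theorem, and is real analytic by the Gaussian decay on $\mathbb R^d$. Thus $J=0$.

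The admissible $r$ are dense, so $\operatorname{div}w(t,\cdot)=0$ for almost every $t$. Let $B$ be a box whose boundary avoids $F^d$. Testing against a smooth function equal to $x_i1_B$ near $F^d$ gives $\int_Bw_i\,dx=0$. Such boxes approximate all boxes, so $w=0$. This contradicts $|v|=1$ and $\rho>0$.

Finally, (A2) cannot be omitted on any torus of dimension $d\ge2$.

**Example 3.** Write points as $(x,y)\in\mathbb T^{d-1}\times\mathbb T$, and fix a nonzero $\gamma\in C_c^\infty((0,\frac12)^d)$. We construct a continuous scalar function $\beta$ such that, for $\mathbb U=\{-1,1\}$ and
$$b=u\,1_F(t)\,\gamma(x,y)\,e_1+\beta(t,x,y)\,e_d,$$
the even mixture has no ordinary Markov mimic on $\{T\}$.

Put $\mathcal L_\beta=\partial_t+\frac12\Delta+\beta\partial_y$. Let $\mathcal B$ be the class of smooth $\beta$ that are odd in $y$ and vanish for $t$ near $F$. Let $\Psi$ be the countable family
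$$\psi=\zeta_r(t)\,e^{(|j|^2+l^2)t/2}\cos(j\cdot x+\theta)\cos ly,\qquad (j,l)\in(2\pi\mathbb Z)^d,\quad\theta\in\{0,\tfrac\pi2\}.$$
Here $r$ runs through a countable dense subset of $(0,T)\setminus F$, and $\zeta_r$ is smooth and equals $1_{\{t<r\}}$ near $F$.

*Claim. Given $\beta\in\mathcal B$ and $\psi\in\Psi$, there are $\beta'\in\mathcal B$, arbitrarily close to $\beta$ in supremum norm, and a smooth $\phi$ such that $\mathcal L_{\beta'}\phi=0$ and $\partial_{x_1}\phi=\partial_{x_1}\psi$ for $t\in F$.*

Write $\mathcal L=\mathcal L_\beta$. The function $\alpha=\exp(-\int_0^y\beta)$ is periodic and even in $y$. For large $k\in2\pi\mathbb N$, set $E=e^{k^2t/2}$ and
$$\Phi=E\alpha\cos ky+\psi,\qquad p=\partial_y\Phi,\qquad a=-\frac{\mathcal L\Phi}{|\nabla p|^2+k^2p^2},\qquad\phi=\Phi+ap^2.$$
Since $\partial_y\alpha=-\beta\alpha$, we have $\mathcal L\Phi=E(\mathcal L\alpha)\cos ky+\mathcal L\psi$. This is $O(E)$ and vanishes near $F$. Also,
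$$p=-kE\big(\alpha\sin ky+O(1/k)\big),\qquad\partial_yp=-k^2E\big(\alpha\cos ky+O(1/k)\big).$$
The denominator of $a$ is therefore at least $ck^4E^2$, and $a=O(k^{-4}E^{-1})$. Each space derivative multiplies the bounds on $a$ and $p$ by $O(k)$, and each time derivative by $O(k^2)$.

The product rule gives $\mathcal L\phi=pq$ and $\partial_y\phi=p(1+m)$, where
$$q=p\mathcal La+2a\mathcal Lp+2\nabla a\cdot\nabla p-k^2ap=O(1/k),\qquad m=p\,\partial_ya+2a\,\partial_yp=O(1/k^2).$$
Take $\beta'=\beta-q/(1+m)$, so that $\mathcal L_{\beta'}\phi=0$. In the variable $y$, $q$ is odd and $m$ is even. Near $F$ we have $q=0$ and $\phi=E\cos ky+\psi$. This proves the claim.

List $\Psi$ as a sequence $\psi_n$ in which every member occurs infinitely often. Starting from $\beta_0=0$, apply the claim repeatedly to obtain $\beta_n$ and $\phi_n$. Take the increments so small that $\beta_n$ converges uniformly to a limit $\beta$ with
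$$|\mathcal L_\beta\phi_n|=|(\beta-\beta_n)\partial_y\phi_n|\le1/n\quad\text{for all }n.$$

Suppose that $v$ gives a mimic on $\{T\}$, with density $\rho$, and put $w=1_Fv\gamma\rho$. Applying Itô's formula to $\phi_n$ under both laws gives $|\iint w\,\partial_{x_1}\psi_n|\le2T/n$. Thus $\iint w\,\partial_{x_1}\psi=0$ for all $\psi\in\Psi$.

Vary $r$, and use the completeness of the functions $\cos ly$ on $(0,\frac12)$. It follows that, for almost every $t$, $w(t,\cdot)$ does not depend on $x_1$. It vanishes for $x_1\in(\frac12,1)$, so $w=0$. Again this contradicts $|v|=1$ and $\rho>0$.

## 3. Observability from measurable sets

Until the proof of Theorem 3.6, $\beta$ and $\phi$ are smooth, $|\beta|\le M$ with $M\ge1$, and
$$\partial_t\phi+\tfrac12\Delta\phi+\beta\cdot\nabla\phi=0\quad\text{on }[0,\tau]\times\mathbb T^d,\qquad\tau\le\frac1{16M^2}.$$
We regard both as periodic functions on $\mathbb R^d$. Constants denoted by $C$, $C_1$, $C_2$ depend only on $d$.

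By the maximum principle, $O(t)=\operatorname{osc}\phi(t,\cdot)$ is nondecreasing. We assume $O(0)>0$. For a closed cube $Q$, write $o(Q)=\operatorname{osc}_Q\phi(0,\cdot)$. Let $g_\sigma$ be the centred Gaussian density with covariance $\sigma I$.

**Definition 3.1.** Let $Z$ be a standard Gaussian vector. For $0\le\lambda\le\sigma\le\tau$ with $\sigma>0$, set
$$V_\lambda(\sigma,x)=\operatorname{Var}\phi(\sigma-\lambda,x+\sqrt\sigma Z),\qquad n_\lambda(\sigma,x)=\frac{\sigma\,\mathbb E|\nabla\phi(\sigma-\lambda,x+\sqrt\sigma Z)|^2}{V_\lambda(\sigma,x)}.$$
Write $V=V_0$ and $n=n_0$. For $N\ge1$, a cube $Q$ of side $r$ is *$N$-tame* if $r^2/N\le\tau$ and
$$n(\sigma,x)\le N\quad\text{for all }x\in Q,\ 0<\sigma\le r^2/N.$$

Note that $V_\lambda>0$, and that $n_\lambda\ge1$ by the Gaussian Poincaré inequality.

**Lemma 3.2.** *(a) Fix $\lambda$ and $x$. For $\sigma_0\le\sigma_1<\sigma_2$ in the range above,*
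$$\frac14\,n_\lambda(\sigma_0)\log\frac{\sigma_2}{\sigma_1}\ \le\ \log\frac{V_\lambda(\sigma_2)}{V_\lambda(\sigma_1)}\ \le\ 2\sup_{[\sigma_1,\sigma_2]}n_\lambda\cdot\log\frac{\sigma_2}{\sigma_1}.\tag{3.1}$$

*(b) Let $0<s\le\tau$ and $m=\mathbb E\phi(s,x+\sqrt sZ)$. For $0\le t\le s/2$ and all $z$,*
$$|\phi(t,z)-m|^2\le Ce^{4|z-x|^2/s}\,V(s,x).\tag{3.2}$$
*Consequently,*
$$o(Q)^2\le Ce^{4dr^2/s}\,V(s,x)\quad\text{if }Q\ni x\text{ has side }r,\tag{3.3}$$
$$V_\lambda(\sigma,x')\le Ce^{8|x-x'|^2/s}\,V(s,x)\quad\text{if }\sigma\le s/32.\tag{3.4}$$

*Proof.* (a) Work in $L^2(g_1)$, with the Ornstein–Uhlenbeck operator $\mathcal N=-\Delta+y\cdot\nabla$. Let $w(\sigma,y)$ be $\phi(\sigma-\lambda,x+\sqrt\sigma y)$ minus its mean. Then $V_\lambda=\|w\|^2$ and $n_\lambda V_\lambda=\langle\mathcal Nw,w\rangle$. The equation for $\phi$ becomes
$$\sigma\partial_\sigma w=\tfrac12\mathcal Nw+R,\qquad\|R\|^2\le M^2\sigma\,n_\lambda V_\lambda.$$
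Therefore
$$|\sigma V_\lambda'/V_\lambda-n_\lambda|\le2M\sqrt{\sigma n_\lambda}\le n_\lambda/2.$$
Moreover,
$$\sigma n_\lambda'V_\lambda=\|(\mathcal N-n_\lambda)w\|^2+2\langle(\mathcal N-n_\lambda)w,R\rangle\ge-\|R\|^2.$$
Hence $n_\lambda'\ge-M^2n_\lambda$, so $n_\lambda(\sigma)\ge n_\lambda(\sigma_0)/2$ for $\sigma\ge\sigma_0$. Integrating the bound on $V'_\lambda/V_\lambda$ gives (3.1).

(b) Put $\ell=s-t\in[s/2,s]$. Then $\phi(t,z)=\mathbb E\phi(s,Y_\ell)$, where $Y$ is a Brownian motion from $z$ with drift bounded by $M$. The process
$$Y_\theta-(1-\theta/\ell)(z-x),\qquad0\le\theta\le\ell,$$
starts at $x$, ends at $Y_\ell$, and has drift bounded by $M'=M+|z-x|/\ell$. Girsanov's theorem and the Cauchy–Schwarz inequality give
$$|\phi(t,z)-m|^2\le e^{M'^2\ell}\int|\phi(s,y)-m|^2g_\ell(y-x)\,dy.$$
Since $M'^2\ell\le\frac18+4|z-x|^2/s$ and $g_\ell\le2^{d/2}g_s$, we obtain (3.2), and with it (3.3).

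For (3.4), integrate (3.2) against $g_\sigma(z-x')$. Use $|z-x|^2\le2|z-x'|^2+2|x-x'|^2$ and $\int e^{8|y|^2/s}g_\sigma(y)\,dy\le2^{d/2}$. ∎

On a tame cube, (3.3) can be reversed.

**Lemma 3.3.** *If $Q$ has side $r$ and is $N$-tame, and $s=r^2/N$, then*
$$e^{-CN}o(Q)^2\le V(s,x)\le e^{CN}o(Q)^2\qquad\text{for all }x\in Q.$$

*Proof.* The first inequality follows from (3.3). For the second, let $x_0$ be the centre of $Q$, take $s'\le s$, and put $\lambda=s'/128$. By (3.4),
$$V_\lambda(4\lambda,x_0)\le CV(s',x_0).$$
By $g_\lambda\le2^{d/2}g_{2\lambda}$, tameness and (3.1),
$$V_\lambda(2\lambda,x_0)\ge2^{-d/2}V(\lambda,x_0)\ge e^{-CN}V(s',x_0).$$
The left side of (3.1) now gives $n_\lambda(\cdot,x_0)\le CN$ on $[\lambda,2\lambda]$. The right side then gives
$$V_\lambda(\lambda,x_0)\ge e^{-C_1N}V(s',x_0),\tag{3.5}$$
with $C_1$ independent of $s'$.

On the other hand,
$$V_\lambda(\lambda,x_0)\le\int|\phi(0,x_0+y)-\phi(0,x_0)|^2g_\lambda(y)\,dy.$$
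The region $|y|\le r/2$ contributes at most $o(Q)^2$. Outside it, use (3.2) and $e^{4|y|^2/s'}\le e^{-r^2/s'}e^{8|y|^2/s'}$. We obtain
$$V_\lambda(\lambda,x_0)\le o(Q)^2+Ce^{-r^2/s'}V(s',x_0).$$

Take $s'=s/D$, where $D=D(d)$ is so large that $Ce^{-DN}\le\frac12e^{-C_1N}$ for all $N\ge1$. Comparison with (3.5) gives $V(s/D,x_0)\le2e^{C_1N}o(Q)^2$. Finally, for $x\in Q$, (3.1) and (3.4) give
$$V(s,x)\le32^{2N}V(s/32,x)\le e^{CN}V(s,x_0)\le e^{CN}D^{2N}V(s/D,x_0).\qquad∎$$

**Lemma 3.4.** *There is an integer $L=L(d)\ge2$ with the following property. Divide an $N$-tame cube $Q$ of side $r\le1$ into $L^d$ equal cubes, called its children.*

*(a) Every child $Q'$ is $N$-tame, and $o(Q')\ge e^{-CN}o(Q)$.*

*(b) If $N\ge32$, some child is $(N/2)$-tame.*

*(c) If $N=16$, then $|\nabla\phi(0,\cdot)|\ge o(Q)/(2\sqrt d)$ throughout some child.*

*Proof.* Put $s=r^2/N$. We prove (b) and (c) first, with constants independent of $L$.

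(b) Let $Q'$ be a child of largest oscillation. A segment in $Q$ splits into at most $dL$ pieces, each contained in a child. Hence $o(Q)\le dL\,o(Q')$.

Put $s_1=(r/L)^2/(N/2)\le s/L$, and let $x\in Q'$. Apply Lemma 3.3 to $Q$, and (3.3) to $Q'$ at scale $s_1$. This gives
$$\log\frac{V(s,x)}{V(s_1,x)}\le C_2N+2\log L.$$
By (3.1), for all $\sigma\le s_1$,
$$n(\sigma,x)\le\frac{4C_2N}{\log L}+8.$$
The right side is at most $N/2$ once $\log L\ge16C_2$.

(c) Let $3Q$ be the concentric cube of side $3r$. By (3.2) and Lemma 3.3, there is a constant $m$ such that $|\phi-m|\le Co(Q)$ on $[0,r^2/32]\times3Q$. After parabolic rescaling by $r$, the drift is bounded by $Mr\le1$. The interior $W^{1,2}_p$ estimate and Sobolev embedding [16] therefore give
$$|\nabla\phi(0,y)-\nabla\phi(0,y')|\le C\,\frac{o(Q)}r\Big(\frac{|y-y'|}r\Big)^{1/2},\qquad y,y'\in Q.$$
At some $y\in Q$ we have $|\nabla\phi(0,y)|\ge o(Q)/(r\sqrt d)$. For $L$ large, half of this bound holds throughout a child containing $y$. Since $r\le1$, (c) follows.

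(a) Fix $L$ as required above. Tameness passes to the children by definition. For $x\in Q'$, Lemma 3.3 and (3.1) give
$$o(Q')^2\ge e^{-CN}V(s/L^2,x)\ge e^{-CN}L^{-4N}V(s,x)\ge e^{-2CN}L^{-4N}o(Q)^2.\qquad∎$$

Following a random point down the subdivision gives an inequality of Jensen type.

**Proposition 3.5.** *With $\Lambda=\dfrac1\tau+\log\dfrac{O(\tau)}{O(0)}$,*
$$\int_{\mathbb T^d}\log^+\frac{O(0)}{|\nabla\phi(0,x)|}\,dx\le C\Lambda.$$

*Proof.* Let $Q_0=[0,1]^d$, so that $o(Q_0)=O(0)$. For $x\in Q_0$ we have $V(\tau,x)\le O(\tau)^2$, and (3.3) gives $O(0)^2\le Ce^{8d/\tau}V(\tau/2,x)$. By (3.1), $n(\sigma,x)\le C\Lambda$ for $\sigma\le\tau/2$. Hence $Q_0$ is $N_0$-tame for some power of two $N_0$ with $16\le N_0\le C\Lambda$.

Give $Q_0$ the label $N_0$ and subdivide repeatedly. In a cube with label $N$, mark one child as provided by Lemma 3.4(b) or (c). The unmarked children keep the label $N$. The marked child receives the label $N/2$ if $N\ge32$; if $N=16$, the subdivision stops at that child. Every cube that is subdivided is tame for its label.

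Let $x$ be uniform in $Q_0$. At each step it falls in the marked child with conditional probability $L^{-d}$. Its chain of cubes therefore stops almost surely, and spends on average $L^d$ steps at each of the labels $N_0,N_0/2,\dots,16$. The sum $S(x)$ of the labels of its subdivided cubes thus has expectation at most $2L^dN_0$. By Lemma 3.4(a) and (c),
$$|\nabla\phi(0,x)|\ge\frac{e^{-CS(x)}}{2\sqrt d}\,O(0).$$
Take logarithms and integrate. ∎

**Theorem 3.6.** *Let $A\subset(0,T)\times\mathbb T^d$ have positive measure. There is a constant $C_A$, depending only on $A$, $M$ and $d$, such that for every Borel $\beta$ with $|\beta|\le M$, every solution of (2.1) on $[0,T]$ with smooth terminal value satisfies*
$$\operatorname{osc}\phi(0,\cdot)\le C_A\iint_A|\nabla\phi|\,dx\,dt.$$

*Proof.* If $\beta$ is mollified, the corresponding solutions and their gradients converge uniformly, by (F2). So we may assume that $\beta$ is smooth, and that $O(0)>0$.

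Choose $\gamma>0$ such that $E=\{t:|A_t|\ge\gamma\}$ has positive measure, where $A_t$ is the section of $A$ at time $t$. Apply Proposition 3.5 with time origin $t\in E$, and then Jensen's inequality on $A_t$. We obtain $\kappa=\kappa(d,\gamma)$ such that
$$\int_{A_t}|\nabla\phi(t,x)|\,dx\ge e^{-\kappa/\tau}\,O(t)^{1+\kappa}\,O(t+\tau)^{-\kappa}\tag{3.6}$$
whenever $0<\tau\le\min(T-t,1/(16M^2))$.

Put $\theta=\kappa/(1+\kappa)$ and fix $q\in(\sqrt\theta,1)$. Let $\ell\in(0,T)$ be a density point of $E$, and put $t_m=\ell-\delta q^m$. For sufficiently small $\delta<\min(\ell,1/(16M^2))$, the set $E$ fills at least half of every interval $[t_m,t_{m+1}]$.

Integrate (3.6) over $E\cap[t_m,t_{m+1}]$, with $\tau=t_{m+2}-t\ge\delta(1-q)q^{m+1}$. Writing $I=\iint_A|\nabla\phi|$, we get
$$I\ge e^{-Bq^{-m}}\,O(t_m)^{1+\kappa}\,O(t_{m+2})^{-\kappa},$$
where $B>0$ depends only on $\kappa$, $q$ and $\delta$. In particular $I>0$, and the bounded sequence $y_m=\log(O(t_m)/I)$ satisfies
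$$y_m\le\theta y_{m+2}+Bq^{-m}.$$
Iterating gives $y_0\le B/(1-\theta q^{-2})$. Since $O(0)\le O(t_0)$, the theorem follows. ∎
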